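# Collision-free deployment of an agent continuum by its two leaders: fast transitions in space and locked formations in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of agents forms a curve in $\mathbb R^n$ whose coordinates obey diffusion-reaction equations. Only the two end agents are actuated. It is asked whether they can deploy the curve without it ever meeting itself. Data are smooth, and no bound is imposed on the inputs.

For $n\ge2$, any two embedded steady formations are joined exactly, in sufficiently long time, through embedded curves inside any connected open workspace containing both. This uses a suitable evolution of the reaction gain. For $n\ge3$ and an unrestricted workspace, collision avoidance costs neither time nor reachability. For every gain and every horizon, each embedded target that can be reached at all can be reached from each embedded curve through embedded curves.

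In the plane this fails. With equal diffusion coefficients and bounded gains, an arc that subtends more than $2\pi$ from both of its ends cannot be displaced quickly without a self-intersection. For zero gain, some embedded curves make a self-intersection inevitable. If one leader is confined to a disc, $2\pi$ is the sharp threshold for unfolding a curve into a graph in arbitrarily short time. A sufficient condition for fast planar transitions is also given. The constructed transitions carry over to chains of $N+1$ agents for large $N$, with terminal error $O(N^{-2})$.

## 1 Introduction

A long chain of agents under a nearest-neighbour protocol behaves like a discretised parabolic equation (Biccari et al., 2019). This observation is the basis of PDE-based deployment, in which a few leaders steer a whole swarm onto a curve or a surface. Designs are available by backstepping (Frihauf and Krstic, 2011; Qi et al., 2015), by flatness (Meurer and Krstic, 2011) and by Lyapunov methods (Wei et al., 2019; Terushkin and Fridman, 2021).

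Freudenthaler and Meurer (2019) let the reaction gain itself diffuse along the chain, and they carry out planar transitions with robots. Their design has no collision avoidance, and they open the target circle so that the two leaders do not meet. This points to a general difficulty. The followers run a fixed linear protocol and ignore agents that are close in space but distant in the chain. Repulsive terms (Olfati-Saber, 2006) would change this protocol and require further sensing. It is therefore natural to ask whether the leaders alone can prevent collisions, and how much time this costs.

The closest theory known to the author concerns pointwise bounds for scalar parabolic equations. Steady states can be joined by quasi-static deformation (Coron and Trélat, 2004), while positivity constraints cause a positive minimal time (Lohéac et al., 2017; Pighin and Zuazua, 2018; see also Mazari et al., 2020). Injectivity of a curve is a different kind of constraint. It is not convex, and it couples all coordinates and all pairs of agents. No controllability result under this constraint appears to be available.

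The following results are established.

1. In every dimension $n\ge2$, any two collision-free steady formations can be joined without collisions, in sufficiently long time, inside any connected open workspace containing both (Theorem 6). The gain is steered as well, and the coefficient $d$ of its equation follows a suitable schedule.
2. For $n\ge3$, an arbitrary smooth gain and no workspace constraint, every transition between collision-free formations can be replaced by a collision-free one of the same duration (Theorem 12). Knotted arcs are included.
3. In the plane, with equal diffusion coefficients, the same holds under angle conditions on the two formations, if the difference of the two gains is spatially uniform near the final time (Theorem 14).
4. In the plane, with bounded gains, some formations are locked. They impose a positive minimal time, and for zero gain they can force a collision (Theorem 17, Corollary 20). For equal diffusion coefficients and one confined leader, the threshold angle for fast unfolding is $2\pi$ (Corollary 18).

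The term *locked* is borrowed from the theory of rigid linkages, where the roles of the dimensions are reversed: spatial chains can lock, and planar ones cannot (Connelly et al., 2003).

Section 2 states the problem and relates it to finite chains. Sections 3 and 4 treat slow and fast trajectory planning. The planar obstruction is proved in Section 5. Examples and open questions follow in Sections 6 and 7.

## 2 Problem formulation

### 2.1 Multi-agent system model

Let $I=[0,\ell]$ be the set of agent indices, let $n\ge2$, and let $a^i,b^i>0$. The position $x(z,t)\in\mathbb R^n$ and the gain $c(z,t)\in\mathbb R^n$ obey the model of Freudenthaler and Meurer (2019),

$$\partial_tx^i=a^i\partial_z^2x^i+c^ix^i,\tag{1}$$

$$\partial_tc^i=b^i\partial_z^2c^i+d^ic^i,\qquad i=1,\dots,n.\tag{2}$$

The inputs are $\partial_tx$ and $\partial_tc$ at $z=0$ and $z=\ell$. The coefficient $d(z,t)$ is a design function. *Smooth* means $C^\infty$ up to the boundary. A smooth solution determines its inputs, and it is the only solution with these inputs and its initial data. Hence it suffices to construct solutions.

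A *formation* is a smooth map $\Gamma:I\to\mathbb R^n$. Given a smooth gain $c$, generated by (2) or assigned directly, a *motion* is a smooth solution of (1). Write $x(t)=x(\cdot,t)$.

Coefficients are extended to smooth compactly supported functions on $\mathbb R^2$ whenever needed. Every formation is then the initial value of a motion: extend it with compact support and solve the Cauchy problem on $\mathbb R$. Two motions that agree at a junction time concatenate to a smooth motion, because (1) expresses all time derivatives through spatial ones.

A *steady state* is a smooth triple $(X,C,D)$ of functions of $z$ with

$$a^i(X^i)''+C^iX^i=0,\qquad b^i(C^i)''+D^iC^i=0 .$$

The standard unit vectors are $e_1,\dots,e_n$, and $\|f\|_k=\max_{j\le k}\max_I|f^{(j)}|$.

### 2.2 Collision-free formation control problem

Introduce the divided difference

$$[\Gamma](z,y)=\int_0^1\Gamma'(z+s(y-z))\,ds .$$

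It equals $(\Gamma(y)-\Gamma(z))/(y-z)$ for $y\ne z$, and $\Gamma'(z)$ for $y=z$.

**Definition 1.** A formation is *collision-free* if
$$\operatorname{sep}\Gamma:=\min_{I\times I}|[\Gamma]|>0,$$
that is, if it is an embedding. A motion is collision-free if every $x(t)$ is. A formation is a *graph* if $\nu\cdot\Gamma'>0$ on $I$ for some vector $\nu$.

Note that $|\operatorname{sep}\Gamma-\operatorname{sep}\tilde\Gamma|\le\|\Gamma-\tilde\Gamma\|_1$. The problem is to join two given collision-free formations by a collision-free motion.

For a collision-free planar formation, let $\theta(z,y)$ be a continuous argument of $[\Gamma](z,y)$ on $I\times I$. The angles that the sub-arc $[\alpha,\beta]$ subtends from its two ends are

$$\omega_L(\alpha,\beta)=\operatorname*{osc}_{y\in[\alpha,\beta]}\theta(\alpha,y),\qquad \omega_R(\alpha,\beta)=\operatorname*{osc}_{y\in[\alpha,\beta]}\theta(\beta,y),$$

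where $\operatorname{osc}=\max-\min$. They depend continuously on $(\alpha,\beta)$ and on $\Gamma\in C^1$.

**Definition 2.** A collision-free planar formation is *peelable* if $\min(\omega_L,\omega_R)<\pi$ for every sub-arc. It is *locked on* $(\alpha,\beta)$ if $\min(\omega_L,\omega_R)>2\pi$ for that sub-arc. Furthermore,
$$\omega(\Gamma):=\max_{\alpha\in I}\omega_L(\alpha,\ell).$$

Both properties are open in $C^1$. The condition $\omega(\Gamma)<2\pi$ says that from each agent some ray misses all later agents and differs from the forward tangent.

### 2.3 From the continuum to the discrete model

With $h=\ell/N$, the followers $j=1,\dots,N-1$ of the finite chain obey

$$\dot x^i_j=\frac{a^i}{h^2}(x^i_{j+1}-2x^i_j+x^i_{j-1})+c^i_jx^i_j,\qquad \dot c^i_j=\frac{b^i}{h^2}(c^i_{j+1}-2c^i_j+c^i_{j-1})+d^i(jh,t)c^i_j .$$

**Proposition 3.** *Let $(x,c,d)$ be a smooth solution of (1), (2) on $[0,T]$ with $\operatorname{sep}x(t)\ge\sigma>0$. Apply its inputs to the chain, with sampled initial data. Then $x_j(t)=x(jh,t)+O(N^{-2})$ uniformly. For all large $N$ and all $t\in[0,T]$, the polygon through $x_0(t),\dots,x_N(t)$ is simple, and*

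$$|x_j(t)-x_k(t)|\ge\tfrac12\sigma h|j-k| .$$

*The same holds for an assigned gain $c_j(t)=c(jh,t)$.*

**Proof.** The errors vanish at $t=0$ and at both leaders. The error in $c$ solves the second discrete equation with a source $O(h^2)$, so it is $O(h^2)$ by the discrete maximum principle. The error in $x$ then solves the first equation with a bounded potential and a source $O(h^2)$, and it is also $O(h^2)$.

The slope of the piecewise linear interpolant therefore differs from $\partial_zx$ by $O(h)$. Its divided differences have modulus at least $\sigma-O(h)$. ∎

## 3 Trajectory planning in a workspace

### 3.1 Transitions without constraints

Both (1) and (2) consist of scalar equations of the form

$$\partial_tw=a\partial_z^2w+qw .\tag{3}$$

The following theorem of Fursikov and Imanuvilov (1996) is used. On a bounded interval with homogeneous Dirichlet conditions, (3) can be driven from any $f\in L^2$ to zero, in any time $\tau>0$, by a source supported in a given open subinterval. The $L^2$ norm of the source is at most $K\|f\|_{L^2}$. The constant $K$ depends only on the two intervals, $a$, $\tau$ and a bound for $|q|$.

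**Lemma 4.** *Let $q$ be smooth with $|q|\le M$ on $I\times[t_0,t_0+\tau]$. For each smooth $f$ there is a smooth solution of (3) with*

$$w(t_0)=f,\qquad w(t_0+\tau)=0,\qquad \|w(t)\|_1\le K\|f\|_1,$$

*where $K$ depends only on $a,\ell,\tau,M$.*

**Proof.** Extend $q$ with $|q|\le M+1$. Extend $f$ to a function in $C_c^\infty(-1,\ell+1)$ with comparable $C^1$ norm. Apply the quoted theorem on $(-4,\ell+2)$ with a source in $(-3,-2)$, and continue the solution $w$ by zero after $t_0+\tau$.

Let $w_1$ solve the Cauchy problem on $\mathbb R$ with the same initial value. It is smooth, and Duhamel's formula gives the required $C^1$ bound for it. The difference $w-w_1$, extended by zero to $t<t_0$, solves (3) in $(-2,\ell+2)\times(t_0-1,t_0+\tau+1)$. It is therefore smooth there. Interior parabolic estimates bound it and its $z$-derivative on $I\times[t_0,t_0+\tau]$ by its $L^2$ norm. The constants involve $q$ only through $M$. ∎

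**Proposition 5.** *Any two steady states $(X_0,C_0,D_0)$ and $(X_1,C_1,D_1)$ are joined, in any time $T>0$, by a smooth solution of (1), (2) that is steady near $t=T$. If $D_0=D_1$, then $d$ can be kept constant in time. If also $C_0=C_1$, so can $c$.*

**Proof.** Choose $d$ with $d(0)=D_0$ and $d(t)=D_1$ for $t\ge T/4$. Let $c$ evolve from $C_0$ until $T/4$, and drive $c-C_1$ to zero on $[T/4,T/2]$ by Lemma 4. Let $x$ evolve from $X_0$ until $T/2$, and drive $x-X_1$ to zero on $[T/2,3T/4]$. In the two special cases, take $d\equiv D_0$, and also $c\equiv C_0$, respectively. ∎

### 3.2 Avoiding collisions and obstacles

The gain equation allows a steady formation to be retracted along its own trace. This is combined with the quasi-static idea of Coron and Trélat (2004).

**Theorem 6.** *Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be open and connected. Let $(X_0,C_0,D_0)$ and $(X_1,C_1,D_1)$ be steady states whose formations are collision-free and lie in $\Omega$. For every sufficiently large $T$, they are joined on $[0,T]$ by a smooth solution $(x,c,d)$ of (1), (2) such that $x$ is collision-free and stays in $\Omega$. If $D_0=D_1=0$, then $d\equiv0$.*

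**Proof.** *Step 1: a path of steady states.* Let $(X,C,D)$ be one of the two states. For $\lambda\in[0,1]$, solve

$$a^i(Y^i_\lambda)''+\lambda C^iY^i_\lambda=0,\qquad Y_\lambda(0)=X(0),\quad Y_\lambda'(0)=X'(0).$$

Then $Y_1=X$, and for $0<\rho\le1$ the triple

$$\big(Y_\lambda(\rho z),\ \lambda\rho^2C(\rho z),\ \rho^2D(\rho z)\big)$$

is a steady state. Choose $\rho_0$ so small that on $[0,\rho_0\ell]$ every $Y_\lambda$ lies in $\Omega$ and satisfies $X'(0)\cdot Y_\lambda'>0$.

Decrease $\rho$ from $1$ to $\rho_0$ with $\lambda=1$, and then decrease $\lambda$ to $0$. All these formations are collision-free and lie in $\Omega$. The last one is a segment with zero gain, so its coefficient $D$ can be scaled to zero. Any two segments in $\Omega$ are joined by shrinking, translating along a path, rotating and expanding.

This gives a smooth path $(X_s,C_s,D_s)$, $0\le s\le1$, of collision-free steady states in $\Omega$. Parametrise it to be constant for $s\le1/4$ and for $s\ge3/4$. If $D_0=D_1=0$, then $D_s=0$ throughout.

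*Step 2: compensating a source.* Let $|q|\le M$, and let $g$ be smooth and vanish for $t\notin[t',t'']$. Then (3) with the additional source $g$ has a smooth solution that vanishes for $t\notin[t'-3,t''+3]$ and satisfies $\|w(t)\|_1\le K\sup|g|$. The constant $K$ does not depend on $t'$ or $t''$.

To see this, split $g=\sum_k g_k$ by a partition of unity in time, with $g_k$ supported in $(k-1,k+1)$. On $[k-1,k+1]$, solve the Cauchy problem from zero with an extension of $g_k$ of comparable size. Drive the result to zero on $[k+1,k+2]$ by Lemma 4. At most three of these solutions are nonzero at any time, and their sum is the required $w$.

*Step 3: tracking.* Let $T\ge24$, and put $d=D_{t/T}$, $c=C_{t/T}+w$ and $x=X_{t/T}+v$. In each coordinate, (2) and (1) become

$$\partial_tw=b\partial_z^2w+dw-T^{-1}\partial_sC_s,\qquad \partial_tv=a\partial_z^2v+cv+wX_s-T^{-1}\partial_sX_s,$$

with $s=t/T$. Step 2 gives $\|w(t)\|_1=O(1/T)$. Hence $c$ is bounded independently of $T$, and a second application gives $\|v(t)\|_1=O(1/T)$. Both corrections vanish at $t=0$ and $t=T$.

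By compactness, $\operatorname{sep}X_s$ and the distance of $X_s(I)$ from $\mathbb R^n\setminus\Omega$ have positive lower bounds. The claim follows for large $T$. ∎

## 4 Trajectory planning in arbitrarily short time

Throughout this section, a horizon $T>0$ and a smooth gain on $I\times[0,T]$ are fixed. A formation is *attainable* if it equals $x^*(T)$ for some motion $x^*$ on $[0,T]$. By Lemma 4, it can then be reached from every initial formation when collisions are disregarded.

Fast transitions involve large oscillations. The plan is to confine them, at each stage, to one end of the chain and to one direction in which they cannot cause a collision.

### 4.1 Rewriting one end of the chain

The next lemma is a Runge-type approximation in the spirit of Jones (1975) and Enciso et al. (2019). It uses unique continuation: a solution of (3), or of its adjoint, on a rectangle vanishes identically if it vanishes on a spatial subinterval for all times (Saut and Scheurer, 1987).

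**Lemma 7.** *Let $J$ be empty, or of the form $[\zeta,\ell]$ or $[0,\zeta]$ with $0<\zeta<\ell$. Let $f\in C^\infty(I)$ vanish near $J$. For smooth $q$, any $t_0<t_1$ and any $\varepsilon>0$, there is a smooth solution of (3) with*

$$w(t_0)=0,\qquad \|w(t_1)-f\|_2<\varepsilon,\qquad |w|,\ |\partial_zw|<\varepsilon\ \text{ on }J\times[t_0,t_1].$$

**Proof.** By symmetry, assume that $J=[\zeta,\ell]$ or $J=\emptyset$. In the second case put $\zeta=\ell+1$. Extend $f$ to a function in $C_c^\infty(-\infty,\zeta)$.

Let $G(z,t;\xi,\tau)$ be the fundamental solution of (3) on $\mathbb R$, taken as zero for $t\le\tau$. It is smooth for $(z,t)\ne(\xi,\tau)$. For $t'\in(t_0,t_1)$ define

$$v(z,t)=\int G(z,t;\xi,t')f(\xi)\,d\xi,\qquad S=(I\times\{t_1\})\cup(J\times[t_0,t_1]).$$

The function $v$ is smooth near $S$. If $t'$ is close to $t_1$, it satisfies the required inequalities with $\varepsilon/2$. It therefore suffices to approximate $(v,\partial_zv,\partial_z^2v)$ uniformly on $S$ by the corresponding derivatives of

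$$w_g=\iint G(\cdot,\cdot\,;\xi,\tau)\,g(\xi,\tau)\,d\xi\,d\tau,\qquad g\in C_c^\infty\big((-3,-2)\times(t_0,t_1)\big).$$

Let $\mu(w)=\sum_{k=0}^2\int_S\partial_z^kw\,d\mu_k$, with finite measures $\mu_k$, vanish on all $w_g$. The rectangle $(-\infty,\zeta)\times(t_0,t_1)$ is disjoint from $S$. On it, $\varphi(\xi,\tau)=\mu(G(\cdot,\cdot\,;\xi,\tau))$ solves the adjoint equation. It vanishes for $\xi\in(-3,-2)$, hence everywhere on the rectangle. Thus
$$\mu(v)=\int\varphi(\xi,t')f(\xi)\,d\xi=0,$$
and the Hahn–Banach theorem gives the approximation. ∎

A unit vector $p$ is *admissible* on a time interval if, on that interval, the pair $(a^i,c^i)$ is the same for all $i$ with $p^i\ne0$. In that case $wp$ is a motion whenever $w$ solves the common scalar equation. The vectors $e_i$ are always admissible.

**Definition 8.** Two collision-free formations $\Gamma$ and $\tilde\Gamma$ differ by a *move* if $\tilde\Gamma-\Gamma=fp$, where $p$ is admissible, $f$ and $J$ are as in Lemma 7, and

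$$[\Gamma](z,y)\notin\mathbb Rp\qquad\text{for all } z\in\overline{I\setminus J},\ y\in I.\tag{4}$$

Condition (4) is the same for $\Gamma$ and $\tilde\Gamma$. Write $\Gamma\sim\tilde\Gamma$ if finitely many moves join them.

**Lemma 9.** *Let $\sim$ refer to the vectors admissible on $[t_0,t_1]$. Let $\Gamma$ be collision-free and let $x^*$ be a collision-free motion on $[t_0,t_1]$. Suppose that $x^*(t_0)$ is a $C^1$ limit of formations equivalent to $\Gamma$. Then a collision-free motion on $[t_0,t_1]$ joins $\Gamma$ to $x^*(t_1)$.*

**Proof.** First, $\Gamma\sim\tilde\Gamma$ implies the following property.

> For each $\varepsilon>0$ there is $\delta>0$ such that, from any formation within $\delta$ of $\Gamma$ and at any time $s\in[t_0,t_1)$, a collision-free motion of arbitrarily short duration leads to within $\varepsilon$ of $\tilde\Gamma$. Distances are taken in $C^1$.

This property is transitive, so consider a single move. Let $m>0$ be a lower bound for $\operatorname{sep}\Gamma$ and for the distances from $\mathbb Rp$ in (4). Put $\delta=\min(m,\varepsilon)/4$.

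Let $v$ be any motion from the given formation. For $s'$ close to $s$, it satisfies $\|v(t)-\Gamma\|_1<2\delta$ on $[s,s']$. Take $w$ from Lemma 7 on $[s,s']$ with tolerance $\delta$, and set $x=v+wp$.

- If $z$ or $y$ lies outside $J$, then $[x(t)](z,y)$ has distance at least $m-2\delta$ from $\mathbb Rp$, however large $w$ is.
- If both lie in $J$, then $|[x(t)](z,y)|\ge m-3\delta$.

Thus $x$ is collision-free, and $\|x(s')-\tilde\Gamma\|_1<3\delta$. This proves the property.

Now put $\tau=(t_1-t_0)/2$ and $\sigma=\min_t\operatorname{sep}x^*(t)$. Let $K$ be the constant obtained by applying Lemma 4 to each coordinate with duration $\tau$. It does not depend on the starting time. Choose $\varepsilon<\sigma/(3K)$, and choose $\tilde\Gamma\sim\Gamma$ within $\varepsilon$ of $x^*(t_0)$.

Move from $\Gamma$ to within $\varepsilon$ of $\tilde\Gamma$, arriving at a time $s'<t_0+\tau$ with $\|x^*(s')-x^*(t_0)\|_1<\varepsilon$. Lemma 4 then removes the difference from $x^*$ on $[s',s'+\tau]$ and keeps it below $3K\varepsilon<\sigma$. Follow $x^*$ afterwards. ∎

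### 4.2 Straightening a formation

Put $\Lambda(z)=(z,\dots,z)$. For $n\ge3$, call $\Gamma$ *generic* if the sets

$$B_i=\{z\in I:\ [\Gamma](z,y)\in\mathbb Re_i\ \text{for some }y\in I\}$$

are finite and pairwise disjoint. Generic formations are collision-free.

**Lemma 10.** *Each of the following conditions implies $\Gamma\sim\Lambda$.*

*(a) Some coordinate of $\Gamma$ has a nowhere vanishing derivative.*

*(b) $n\ge3$ and $\Gamma$ is generic.*

*(c) $n=2$, all unit vectors are admissible, and $\Gamma$ is peelable.*

**Proof.** (a) Use moves with $J=\emptyset$. Replace the other coordinates by $z$, one at a time, and then replace the remaining one.

(b), (c). Call $[\alpha,\beta]\subset I$ *reducible* if $\Gamma\circ\phi\sim\Lambda$ for every increasing diffeomorphism $\phi:I\to[\alpha,\beta]$. By (a), all sufficiently short intervals are reducible.

Suppose that some interval is irreducible. Let $m>0$ be the infimum of the lengths of such intervals. By compactness, irreducible intervals accumulate at some $[\alpha_*,\beta_*]$ of length $m$. It will be shown that every interval close to this one is reducible, which is a contradiction.

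*Choice of directions.* There is a basis $p_1,\dots,p_n$ of admissible vectors, and a number $\rho\in(0,m/2)$, with the following properties. On $V=I\cap[\alpha_*-\rho,\beta_*+\rho]$,

$$[\Gamma](\alpha_*,y)\notin\mathbb Rp_j\qquad(y\in V,\ j<n),\tag{5}$$

and for all sufficiently small $r>0$,

$$[\Gamma](z,y)\notin\mathbb Rp_n\qquad(z\in[\alpha_*+r,\alpha_*+2r],\ y\in V).\tag{6}$$

In case (b), the point $\alpha_*$ lies in at most one $B_i$. Use the standard basis with that vector placed last. Then (5) holds, and (6) follows because each $B_i$ is finite.

In case (c), assume by symmetry that $\omega_L(\alpha_*,\beta_*)<\pi$. The lines spanned by $[\Gamma](\alpha_*,y)$, $y\in[\alpha_*,\beta_*]$, then miss an open set of lines. Take $p_1$ and $p_2$ on two lines of this set. Both properties follow by continuity.

Write $\Gamma=\sum_i\gamma_ip_i$. Decrease $\rho$ so that each $\gamma_i'$ that is nonzero at $\alpha_*$ has no zero within distance $\rho$ of $\alpha_*$. By (5), the set $\{\Gamma(y):y\in V,\ y\ge\alpha_*+\rho\}$ has distance at least some $m_0>0$ from the lines $\Gamma(\alpha_*)+\mathbb Rp_j$, $j<n$.

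*Retraction.* Fix a small $r<\rho/2$. Let the endpoints of $[\alpha,\beta]$ lie within $r/2$ of $\alpha_*$ and $\beta_*$. Let $\phi:I\to[\alpha,\beta]$ be an increasing diffeomorphism, and put $\zeta=\phi^{-1}(\alpha_*+2r)$. Choose an increasing diffeomorphism $\psi:I\to[\alpha_*+r,\beta]$ that equals $\phi$ near $J=[\zeta,\ell]$. Define

$$\Gamma_j=\sum_{i\le j}(\gamma_i\circ\psi)\,p_i+\sum_{i>j}(\gamma_i\circ\phi)\,p_i,\qquad j=0,\dots,n.$$

Then $\Gamma_0=\Gamma\circ\phi$ and $\Gamma_n=\Gamma\circ\psi$. The difference $\Gamma_j-\Gamma_{j-1}$ is parallel to $p_j$ and vanishes near $J$. It remains to verify that

$$[\Gamma_j](z,y)\notin\mathbb Rp_j\qquad(z\le\zeta,\ y\in I).\tag{7}$$

For $j=n$ this follows from (6). For $j<n$ there are two cases.

- Let $\phi(y)\le\alpha_*+\rho$. By (5) at $\alpha_*$, some $i\ne j$ has $\gamma_i'(\alpha_*)\neq0$. The $p_i$-component of $\Gamma_j$ then has a nowhere vanishing derivative between $z$ and $y$, which gives (7).
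- Let $\phi(y)\ge\alpha_*+\rho$. Then $\Gamma_j(y)=\Gamma(\phi(y))$ has distance at least $m_0$ from $\Gamma(\alpha_*)+\mathbb Rp_j$. On the other hand, $\Gamma_j(z)=\Gamma(\alpha_*)+O(r)$, uniformly in $\phi$ and $\psi$. This gives (7) for small $r$.

Since $\Gamma_j=\Gamma\circ\phi$ on $J$, (7) also shows that each $\Gamma_j$ is collision-free. Hence $\Gamma\circ\phi\sim\Gamma\circ\psi$. The interval $[\alpha_*+r,\beta]$ is shorter than $m$, so $\Gamma\circ\psi\sim\Lambda$. Thus $[\alpha,\beta]$ is reducible. ∎

**Lemma 11.** *Let $n\ge3$. For each $i$, let $F^i$ be spanned by two smooth functions that are sufficiently close in $C^2$ to $z$ and $z^2$. For any formation $\Gamma$, the formation $\Gamma+P$ is generic for almost every $P\in F^1\times\dots\times F^n$.*

**Proof.** Consider the first and second divided differences at $(z,y)$ and $(z,y,y')$. For the functions $z$ and $z^2$ they form a triangular matrix with unit diagonal. This matrix stays invertible under small $C^2$ perturbations. Hence $P\mapsto[P](z,y)$ is onto $\mathbb R^n$, and $P\mapsto([P](z,y),[P](z,y'))$ is onto $\mathbb R^{2n}$ for $y\ne y'$. After a smooth extension, both statements hold on a slightly larger open interval.

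Let $\pi_i$ delete the $i$-th coordinate, and put $Q=[\Gamma+P]$. By the parametric form of Sard's theorem, for almost every $P$ zero is a regular value of each of the maps

$$Q(z,y),\qquad \pi_iQ(z,y),\qquad \big(\pi_iQ(z,y),\,\pi_jQ(z,y')\big)\quad(y\ne y').$$

Since $n>2$ and $2n-2>3$, the first and third maps have no zeros. So the sets $B_i$ are pairwise disjoint. Since $n-1\ge2$, the zeros of the second map are isolated. So each $B_i$ is finite. ∎

### 4.3 Deployment in space

One more ingredient is a motion $\bar x$ on $[0,T]$ with $\partial_z\bar x^1>0$. Set $\bar x^i=0$ for $i\ge2$ and $\bar x^1=e^{\kappa z+a^1\kappa^2t}E$, where $E$ is the bounded solution of

$$\partial_tE=a^1\partial_z^2E+2a^1\kappa\,\partial_zE+c^1E\quad\text{on }\mathbb R,\qquad E(\cdot,0)=1 .$$

The maximum principle gives a positive lower bound for $E$ and an upper bound for $|\partial_zE|$, both independent of $\kappa$. Hence $\partial_z\bar x^1>0$ for large $\kappa$. By Lemma 10(a), $\bar x(t)\sim\Lambda$ for all $t$.

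**Theorem 12.** *Let $n\ge3$. Let $T>0$, the coefficients $a^i>0$ and the smooth gain be arbitrary. Then every collision-free formation is joined to every attainable collision-free formation by a collision-free motion on $[0,T]$.*

**Proof.** Let $x^*(T)$ be the target, and let $v$ be a motion from the initial formation. Choose $0<t_1<t_2<T$ so that $v$ is collision-free on $[0,t_1]$ and $x^*$ is collision-free on $[t_2,T]$.

For each coordinate $i$ and for $k=1,2$, Lemma 7 gives a scalar solution $w_{ik}$ with $w_{ik}(0)=0$ and with $w_{ik}(t_1)$ close to $z^k$ in $C^2$. For small coefficients $\lambda_{ik}$, the motion $v+\sum\lambda_{ik}w_{ik}e_i$ is collision-free on $[0,t_1]$. By Lemma 11, the coefficients can be chosen so that its value at $t_1$ is generic.

By Lemma 10 this value is equivalent to $\bar x(t_1)$. Lemma 9 therefore continues the motion to $\bar x(t_2)$.

Finally, $x^*(t_2)$ is a $C^1$ limit of generic formations, and all of them are equivalent to $\bar x(t_2)$. Lemma 9 continues the motion to $x^*(T)$. ∎

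### 4.4 Deployment in the plane

A move needs a free line through the end of the chain. To leave a formation, a free ray is enough.

**Lemma 13.** *Let $n=2$ and $a^1=a^2=a$. Let $\Gamma$ be collision-free with $\omega(\Gamma)<2\pi$. For every $\varepsilon>0$ there are times $0<t_1<t_2<\varepsilon$ and a collision-free motion from $\Gamma$ on $[0,t_2]$ such that*

- *$x(t_1)$ is a graph, and $|x(\ell,t)-\Gamma(\ell)|<\varepsilon$ for $t\le t_1$;*
- *$\partial_zx^1(\cdot,t_2)<0$.*

**Proof.** For $\sigma\in I$, the angles $\theta(\sigma,y)$ with $y\ge\sigma$ fill an interval $[\theta_-(\sigma),\theta_+(\sigma)]$. Its endpoints are continuous in $\sigma$, its length is less than $2\pi$, and it is a single point for $\sigma=\ell$. Choose a smooth function $\vartheta$ with $\theta_+<\vartheta<\theta_-+2\pi$ that equals $\theta(\ell,\ell)+\pi$ near $\ell$. With $p=(\cos\vartheta,\sin\vartheta)$,

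$$[\Gamma](\sigma,y)\ne\lambda p(\sigma)\qquad(\lambda>0,\ 0\le\sigma\le y\le\ell).\tag{8}$$

Put $p_*=p(\ell)=-\Gamma'(\ell)/|\Gamma'(\ell)|$. Fix $\delta>0$ such that $p=p_*$ and $p_*\cdot\Gamma'<0$ on $[\ell-2\delta,\ell]$. Extend $p$ to a smooth unit vector field on $\mathbb R$ that is constant on $(-\infty,-1]$, equals $p_*$ on $[\ell,2\ell]$, and equals $e_1$ on $[2\ell+1,\infty)$.

For large $\kappa$, let $s=-1+a\kappa t$ run through $[-1,2\ell+1]$. This takes a time $O(1/\kappa)$. Let $E$ be the bounded solution on $\mathbb R$ of

$$\partial_tE^i+2a\kappa\,\partial_zE^i=a\partial_z^2E^i+c^iE^i,\qquad E(z,0)=p(-2-z).$$

Then $w=e^{\kappa(s-z)}E$ solves (1). The function $p(2s-z)$ is annihilated by $\partial_t+2a\kappa\partial_z$. The maximum principle, applied to the difference and to its $z$-derivative, gives $E=p(2s-z)+O(1/\kappa)$ in $C^1$.

On $[-1/2,\ell+1]$, the initial value of $w$ tends to zero with all its derivatives. The Cauchy problem therefore gives a motion $v$ from $\Gamma-w(0)$ with $\|v(t)-\Gamma\|_1\to0$ uniformly as $\kappa\to\infty$. The motion $x=v+w$ starts at $\Gamma$ and satisfies

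$$\partial_zx=\Gamma'(z)+o(1)-\kappa e^{\kappa(s-z)}\big(p(2s-z)+O(1/\kappa)\big).\tag{9}$$

Suppose that $[x(t)](z,y)=0$ at some $t$ and some $z\le y$, along a sequence $\kappa\to\infty$. Average (9) over $[z,y]$, or evaluate it at $z$ if $y=z$. Under the weight $e^{-\kappa\xi}$, the mean of $\xi-z$ is at most $1/\kappa$. Hence

$$[\Gamma](z,y)+o(1)=\lambda\big(p(2s-z)+O(1/\kappa)\big),\qquad \lambda=e^{\kappa(s-z)}\,\frac{1-e^{-\kappa(y-z)}}{y-z}.$$

Thus $\lambda$ stays between two positive constants. The last quotient, read as $\kappa$ for $y=z$, lies between $1/(2\ell)$ and $\kappa$. It follows that $s-z\to0$. The limit along a subsequence contradicts (8). So $x$ is collision-free for large $\kappa$.

Let $t_1$ correspond to $s=\ell-\delta$. At this time $p(2s-z)=p_*$ on $I$. By (9), $p_*\cdot\partial_zx<0$: the last term dominates for $z\le s$, and both main terms are negative for $z\ge s$. Moreover, $w(\ell,t)=O(e^{-\kappa\delta})$ for $t\le t_1$.

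Let $t_2$ correspond to $s=2\ell+1$. Then $p(2s-z)=e_1$, and the last term of (9) dominates on all of $I$. ∎

**Theorem 14.** *Let $n=2$, $a^1=a^2$ and $T>0$. Assume that $c^1-c^2$ is independent of $z$ for $t$ near $T$. Then every collision-free formation $\Gamma$ with $\omega(\Gamma)<2\pi$ is joined to every attainable peelable formation by a collision-free motion on $[0,T]$.*

**Proof.** Let $x^*(T)$ be the target. Choose $t_*\in(0,T)$ such that on $[t_*,T]$ the formations $x^*(t)$ are peelable and $c^1-c^2=\gamma(t)$. Lemmas 13, 10(a) and 9 give a collision-free motion from $\Gamma$ to $\bar x(t_*)$.

On $[t_*,T]$, multiply the second coordinate by $\exp\int_{t_*}^t\gamma$. This substitution is the identity at $t_*$, preserves collision-free motions, and makes both gains equal to $c^1$. All unit vectors become admissible. Lemma 10 gives $\bar x(t_*)\sim x^*(t_*)$, and Lemma 9 completes the motion. ∎

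Proposition 5 supplies a gain for which a given steady formation is attainable. This gives the following result for the coupled model.

**Corollary 15.** *Let $(X_0,C_0,D_0)$ and $(X_1,C_1,D_1)$ be collision-free steady states. They are joined by a collision-free solution of (1), (2) in every time $T>0$ if either*

*(a) $n\ge3$, or*

*(b) $n=2$, $a^1=a^2$, $\omega(X_0)<2\pi$, $X_1$ is peelable, and $C_1^1-C_1^2$ is constant.*

*If $D_0=D_1$, then $d$ can be kept constant in time. If also $C_0=C_1$, so can $c$.*

## 5 Locked formations in the plane

### 5.1 A positive minimal time

A leader can move distant agents quickly only through very large excursions. The next lemma expresses this fact. It is applied below to a function of the positions that the geometry keeps bounded, whatever the leaders do.

**Lemma 16.** *Let $U,F\ge0$. Let $u$ be continuous on $[z_0-\delta,z_0+\delta]\times[0,t_1]$, with $u\le U$ and $u(\cdot,0)\le0$. Assume that, wherever $u>0$, it is smooth and satisfies $\partial_tu-a\partial_z^2u\le F$. Then*

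$$u(z_0,t)\le Ft+2Ue^{-\delta^2/(4at)}\qquad(0<t\le t_1).$$

**Proof.** For $F'>F$ and $\lambda>0$, put
$$B=F't+2Ue^{a\lambda^2t-\lambda\delta}\cosh\lambda(z-z_0).$$
Then $B\ge0$, and $B\ge u$ on the parabolic boundary. At a positive maximum of $u-B$ one would have $u>0$ and $(\partial_t-a\partial_z^2)(u-B)\ge0$, which is impossible. Hence $u\le B$. Let $F'\to F$ and take $\lambda=\delta/(2at)$. ∎

**Theorem 17.** *Let $n=2$ and $a^1=a^2=a$. Let $\Gamma$ be locked on $(\alpha,\beta)$, let $J\subset(\alpha,\beta)$ be compact, and let $M\ge0$. There are $T_0,K>0$ with the following property.*

*Let $|c^i|\le M$, and let $x$ be a motion from $\Gamma$ on $[0,T]$, $T\le T_0$, such that every $x(t)$ is injective. Then no $x(t)$ is a graph, and*

$$|x(z,t)-\Gamma(z)|\le Kt\qquad\text{on }J\times[0,T].\tag{10}$$

*In particular, a formation that differs from $\Gamma$ somewhere in $(\alpha,\beta)$ cannot be reached without collisions in arbitrarily short time with $|c^i|\le M$.*

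*For $a^1\ne a^2$ the same holds if $\omega_L(\alpha,\beta)$ and $\omega_R(\alpha,\beta)$ both exceed $5\pi/2$.*

**Proof.** *Step 1: the wall.* Choose $\theta_0$ such that $[\theta_0,\theta_0+2\pi]$ lies in the interior of $\theta(\alpha,[\alpha,\beta])$. There are $y_1,\dots,y_4\in(\alpha,\beta)$ with

$$\theta(\alpha,y_k)-\theta_0\in\big((k-2)\pi,(k-1)\pi\big).\tag{11}$$

Put $\nu=(-\sin\theta_0,\cos\theta_0)$ and define the height $H(\xi)=\nu\cdot(\xi-\Gamma(\alpha))$. The numbers $H(\Gamma(y_k))$ are negative for odd $k$ and positive for even $k$. Make the analogous choices at $\beta$. Fix $\eta>0$ such that all eight heights have modulus at least $5\eta$.

Choose $\delta>0$ so small that the following conditions hold, together with their counterparts at $\beta$.

- The interval $W=[\alpha+3\delta,\beta-3\delta]$ contains $J$ and all the chosen points.
- On $A=[\alpha,\alpha+2\delta]$, one has $|H\circ\Gamma|\le\eta$.
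- The inclusions (11) remain true with $\alpha$ replaced by $z_L=\alpha+\delta$.

Put $z_R=\beta-\delta$ and $R=\max|\Gamma|+\eta$. Let $t_*\le T$ be the largest time such that $|x-\Gamma|\le\eta$ on $W\times[0,t_*]$.

*Step 2: two bounded subsolutions.* By injectivity, $x(y,t)-x(z,t)$ has a continuous argument $\theta(z,y,t)$ on $A\times W\times[0,t_*]$. Choose it to extend $\theta(z,y)$.

Consider the relatively open subset of $A\times[0,t_*]$ where $H(x(z,t))>-4\eta$. There the vectors $x(y_k,t)-x(z,t)$, $k=1,3$, have negative $\nu$-component. Hence

$$\theta(z,y_k,t)-\theta_0\in(-\pi,0)+2\pi j_k,\qquad k=1,3,$$

with locally constant integers $j_k$. Put $N^+=j_3-j_1$.

If $N^+(z,t)\ne0$, then $\theta(z,\cdot,t)$ varies by more than $\pi$ on $W$. No line can then separate $x(z,t)$ from the connected set $x(W,t)$. So $x(z,t)$ lies in the convex hull of that set, and

$$N^+(z,t)\ne0\quad\Longrightarrow\quad|x(z,t)|\le R.\tag{12}$$

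Define

$$u^+=\begin{cases}H(x)-\eta,&\text{if }H(x)>\eta\text{ and }N^+\ne0,\\[2pt]0,&\text{otherwise.}\end{cases}$$

This function is continuous on $A\times[0,t_*]$, because $N^+$ is locally constant where $H(x)>-4\eta$. It vanishes at $t=0$. By (12) it is at most $2R$. Wherever it is positive,

$$(\partial_t-a\partial_z^2)u^+=\sum_i\nu^ic^ix^i\le MR .\tag{13}$$

Define $N^-$ and $u^-$ in the same way, using $-H$ and the points $y_2,y_4$. Lemma 16 gives

$$u^\pm(z_L,t)\le MRt+4Re^{-\delta^2/(4at)}<\eta\qquad(0<t\le t_*),\tag{14}$$

provided that $T_0\le1$ is small enough.

*Step 3: two trapped agents.* At $(z_L,0)$ one has $|H(x)|\le\eta$ and, by (11), $N^+=N^-=1$. Suppose that $|H(x(z_L,t))|$ reaches $2\eta$ for the first time at some $t\le t_*$. Both integers are defined at $z_L$ up to that time, so both still equal $1$. Then $u^+(z_L,t)$ or $u^-(z_L,t)$ equals $\eta$, which contradicts (14).

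Hence $N^+(z_L,t)=1$ on $[0,t_*]$, and (12) gives $|x(z_L,t)|\le R$. In the same way, $|x(z_R,t)|\le R$. Moreover, $x(t)$ is not a graph, since the chords from $z_L$ to $W$ lie in no open half-plane.

*Step 4: the wall stays in place.* The maximum principle gives $|x^i|\le Re^{M}$ on $[z_L,z_R]\times[0,t_*]$. There, both $x^i-\Gamma^i$ and

$$(\partial_t-a\partial_z^2)(x^i-\Gamma^i)=c^ix^i+a(\Gamma^i)''$$

are bounded independently of the motion. Apply Lemma 16 to $\pm(x^i-\Gamma^i)$ around each point of $W$. This gives $|x-\Gamma|\le Kt$ on $W\times[0,t_*]$.

Choose $T_0$ so that also $KT_0<\eta$. Then $t_*=T$ by maximality, and (10) follows. The constants depend only on $a,M,\eta,\delta$ and $\|\Gamma\|_2$.

Finally, if the angles exceed $5\pi/2$, then $\theta_0$ can be chosen as a multiple of $\pi/2$. The height $H$ then involves a single coordinate, and (13) holds with the diffusion coefficient of that coordinate. This is the only place where $a^1=a^2$ was needed. ∎

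### 5.2 Sharpness of the angle

**Corollary 18.** *Let $n=2$ and $a^1=a^2$. Fix a smooth gain and a collision-free formation $\Gamma$. For $0<r<\infty$, let $T_r$ be the infimum of the times in which a collision-free motion with $|x(\ell,t)-\Gamma(\ell)|\le r$ turns $\Gamma$ into a graph, with $\inf\emptyset=\infty$. Then, for every $r$,*

$$T_r=0\quad\text{if }\omega(\Gamma)<2\pi,\qquad\qquad T_r>0\quad\text{if }\omega(\Gamma)>2\pi .$$

**Proof.** The first statement is contained in Lemma 13. For the second, choose $\alpha$ with $\omega_L(\alpha,\ell)>2\pi$. Repeat the proof of Theorem 17 with $\beta=z_R=\ell$, and with $R$ increased by $r$. The bound at $z_R$ is now an assumption, so no angle condition is needed at that end. ∎

**Remark 19.** A term of $c^i$ that depends only on time is removed by rescaling $x^i$ with a positive function of time. This preserves injectivity and graphs. The lower bounds on the time needed to reach a graph therefore depend on the gain only through its oscillation in $z$. In particular, they hold for spatially uniform gains of any size.

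### 5.3 Inevitable collisions

**Corollary 20.** *Let $n=2$, $a^1=a^2=a$ and $c=0$. For every $\tau>0$ there is a collision-free formation such that every motion from it on $[0,\tau]$ has a self-intersection.*

**Proof.** Take a smooth hairpin $\Gamma_0$ whose two strands touch at the origin. For small $\xi$, let

$$\Gamma_0(z_1+\xi)=(\xi,\ \xi^2),\qquad \Gamma_0(z_2+\xi)=(-\xi/2,\ \xi^2/2),$$

where $z_1<z_2$. Coil each free end into a small spiral that subtends more than $2\pi$ from its tip, without creating further contacts.

Put $\Gamma_\varepsilon=\Gamma_0+\varepsilon\chi e_2$, where the cutoff $\chi\ge0$ equals $1$ near $z_2$ and is supported in the second parabolic piece. For small $\varepsilon>0$, this formation is collision-free and locked on $(0,\ell)$. The numbers $\eta$ and $\delta$ in the proof of Theorem 17 can be chosen from the two spirals. Hence $T_0$ and $K$ are independent of $\varepsilon$, for a fixed set $J$ containing neighbourhoods of $z_1$ and $z_2$.

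Suppose that, for arbitrarily small $\varepsilon$, some motion from $\Gamma_\varepsilon$ stays injective until $t_\varepsilon=2\varepsilon/a$. By (10), it is uniformly bounded on $J$. Near $z_1$ and $z_2$, compare it by Lemma 16 with the exact solutions

$$(\xi,\ \xi^2+2at)\qquad\text{and}\qquad(-\xi/2,\ \xi^2/2+at+\varepsilon).$$

At time $t_\varepsilon$ the errors are exponentially small in $1/\varepsilon$. Consequently, uniformly for bounded $(X,Y)$,

$$x(z_1+\sqrt\varepsilon X,t_\varepsilon)-x(z_2-2\sqrt\varepsilon Y,t_\varepsilon)=\big(\sqrt\varepsilon\,(X-Y),\ \varepsilon\,(X^2-2Y^2+1)\big)+o(\varepsilon).$$

The map $(X-Y,\,X^2-2Y^2+1)$ has a nondegenerate zero at $(1,1)$. Divide the two components above by $\sqrt\varepsilon$ and $\varepsilon$. By the stability of the Brouwer degree, the left-hand side has a zero for small $\varepsilon$. This contradicts injectivity. It remains to take $\varepsilon$ so small that also $t_\varepsilon\le\tau$. ∎

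## 6 Examples

### 6.1 The formations of the robot experiment

Freudenthaler and Meurer (2019) use equal diffusion coefficients and steady gains that are constant in $z$, so that one can take $D=0$. Their experiment passes through a line, a half circle and an opened circle. Their simulations also contain a gull-like curve whose first coordinate is strictly monotone.

For a graph, all angles $\omega_L$ are less than $\pi$. For a circular arc of opening $\Theta<2\pi$, they are at most $\Theta/2$ by the inscribed angle theorem. All four formations are therefore peelable and have $\omega<\pi$. By Corollary 15, any two of them can be joined without collisions in any time, with $d\equiv0$. By Theorem 6, they can also be joined slowly inside any connected open region containing both.

### 6.2 A locked steady state

Take a locked formation $\Gamma$ in the open positive quadrant, and let $a^1=a^2=a$. Approximate $-a(\Gamma^i)''/\Gamma^i$ uniformly by a smooth function $C^i$ that has finitely many zeros and is affine near each of them. Then $D^i=-b^i(C^i)''/C^i$ extends smoothly to $I$.

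Solve $a(X^i)''+C^iX^i=0$ with the Cauchy data of $\Gamma^i$ at $z=0$. The solution $X$ is close to $\Gamma$ in $C^1$, so it is locked.

Now compare the steady states $(X,C,D)$ and $(2X,C,D)$. With the gain frozen, they can be joined in any time by Proposition 5. By Theorem 17, every sufficiently fast transition of this kind has a self-intersection. If the plane is placed in $\mathbb R^3$, Corollary 15 gives a collision-free transition in any time, again with the gain frozen.

## 7 Conclusion

Two leaders can keep a diffusion-reaction continuum free of collisions without any repulsion between the followers. Given enough time and a steered gain, they can join any two collision-free steady formations inside a connected open workspace. In three or more dimensions, with an unrestricted workspace, they need no additional time. In the plane, with bounded gains, a formation that winds sufficiently far around both of its ends shields its interior from them.

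The fast transitions are open-loop existence results, and no estimate of their inputs is given. The negative results concern self-intersections of the curve. They are not claimed for finitely many point agents that may pass through each other's links.

The planar classification is not complete. It remains open whether targets that are not peelable can be formed arbitrarily fast from a line, and exactly which formations two free leaders can unfold quickly. The borderline case $\omega=2\pi$ is not decided, nor is it known whether gains of unbounded spatial oscillation can release a locked formation quickly.
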